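# Fast Preconditioners for Weighted Toeplitz Least Squares Problems with Arbitrary Weights and Nondegenerate Zero Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regularized weighted least squares problems for a fixed, finitely supported blur on a $d$-dimensional grid of $N$ pixels, with no artificial boundary conditions. When the zeros of the symbol are nondegenerate, we construct a randomized preconditioner whose condition number is bounded independently of $N$, the weights, and the regularization parameter. In exact arithmetic it can be built and applied in $N^{1+o(1)}$ operations for almost every blur with $2\le d\le6$, and for all separable blurs whose factors have simple zeros. The symbol of a centrally symmetric blur can vanish on whole curves or surfaces. For almost every such blur the cost is $N^{25/24+o(1)}$ when $d=2$ and $N^{17/16+o(1)}$ when $d=3$, compared with $N^{3/2}$ and $N^2$ for nested dissection. Fast matrix multiplication lowers our exponents to $61/60$ and $21/20$.

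**Key words.** weighted Toeplitz least squares, recursive preconditioning, leverage scores, fast summation, image restoration

**AMS subject classifications.** 65F08, 65F10, 15B05, 68W20

## 1. Introduction.

Restoring an image whose pixels are not equally reliable leads to the problem

$$\min_x\ \|D(Kx-f)\|_2^2+\mu\|x\|_2^2,\tag{1.1}$$

where $K$ is a multilevel Toeplitz matrix, $D$ is positive diagonal, and $\mu>0$. Such problems also arise at each Gauss–Newton step of nonlinear image restoration [5]. With $W=D^{-2}$, problem (1.1) is equivalent to the augmented system

$$\begin{bmatrix}W&K\\K^T&-\mu I\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}f\\0\end{bmatrix},\tag{1.2}$$

and hence to

$$(KK^T+\mu W)z=f,\qquad x=K^Tz,\quad y=\mu z.\tag{1.3}$$

General weights destroy the displacement structure on which fast Toeplitz solvers rely. Benzi and Ng [5] therefore called for efficient preconditioners for (1.1), and they analyzed two. Their constraint preconditioner is insensitive to $W$ when $K$ is square and nonsingular and $\mu=0$, but it deteriorates on ill-posed problems. Their eigenvalue region for the Hermitian/skew-Hermitian splitting is independent of $K$, but it approaches the origin as $\mu/\|W\|_2\to0$. Other preconditioners appear in [12, 14, 15]. We know of no bound for these that is uniform in the size, the weights, and $\mu$ when the symbol of $K$ has zeros.

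Isolated zeros can be handled by band preconditioners in one dimension [6], and by multigrid when there are no weights [3]. In imaging, however, zeros are often not isolated. The symbol of a uniform blur vanishes on lines, and that of an out-of-focus blur on curves. For such blurs and arbitrary weights, the best published bounds that we know come from conjugate gradients and nested dissection [9, 13].

In this paper we improve these bounds. Fix a real point spread function $h$ supported in $[-b,b]^d$, $b\ge1$, with symbol $k(\theta)=\sum_ph_pe^{-ip\cdot\theta}$. We consider three classes.

* **(G)** $2\le d\le6$, and $k$, viewed as a map into $\mathbb R^2$, has a Jacobian of rank 2 at every zero.
* **(S)** $d\in\{2,3\}$ and $h_{-p}=h_p$, so that $k$ is real, and $\nabla k\neq0$ at every zero.
* **(P)** $d\ge2$ and $h$ is a tensor product, $k(\theta)=\prod_ik_i(\theta_i)$, where each $k_i$ has only simple zeros.

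Class (P) contains all uniform blurs. In the stated dimensions, almost every symmetric $h$ belongs to (S), by Sard's theorem applied to $k-h_0$, and almost every $h$ belongs to (G). For the latter, note that $h\mapsto k(\theta)$ maps onto $\mathbb R^2$ unless $\theta\in\{0,\pi\}^d$. Parametric transversality therefore applies away from these points, and at these points $k\ne0$ for almost every $h$.

The observed pixels form any subset $\Omega$ of a cube with $N=n^d$ pixels. Unless stated otherwise, $x$ contains every pixel that influences them, so no boundary condition is imposed [2]. Table 1.1 summarizes our result, Theorem 7.1. There $\omega$ is an exponent for matrix multiplication: $3$ for the classical algorithm, and $9/4$ by [16].

**Table 1.1.** *Exponent of $N$ in the cost for arbitrary $W$ and $\mu$, up to $o(1)$.*

| Class | Diagonally scaled CG | Nested dissection, $\omega=3$ or $9/4$ | This paper, $\omega=3$ or $9/4$ |
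|---|---|---|---|
| (G), $d=3$ | 4/3 | 2 or 3/2 | 1 |
| (P), $d=2$ | 2 | 3/2 or 9/8 | 1 |
| (S), $d=2$ | 3/2 | 3/2 or 9/8 | 25/24 or 61/60 |
| (S), $d=3$ | 4/3 | 2 or 3/2 | 17/16 or 21/20 |

The method rests on a balance. Dividing the diagonal term by $t^2$ gives a preconditioner that must be called about $t$ times. Because the zeros are simple, the weakened diagonal can be replaced by one with about $N/t$ nonzero entries. A call then needs the unweighted inverse only on those pixels. If this costs about $N/t$ operations, every $t$ contributes about $N$ to the total. For curved zero sets we cannot evaluate the inverse that quickly on scattered pixels. We therefore choose the pixels in clusters, and a Frobenius norm estimate shows that this is possible for every $W$.

Several tools are borrowed. Recursion on a chain of sparsifiers comes from Laplacian solvers [11, 18]. The closest general scheme that we know is that of Dereziński and Sidford [7], which targets dense matrices and takes at least quadratic time. We also use leverage score sampling [17] and its bootstrapping along a chain [10]. Our summation scheme is a variant of the directional and butterfly algorithms of [8, 21].

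The paper is arranged as follows. Section 2 reduces (1.3) to a circulant-plus-diagonal system, and section 3 gives the recursion. Sections 4–6 supply its ingredients. Section 7 contains the main theorem, and section 8 concludes.

Throughout, constants depend only on $h$, $d$, and $\omega$, and $N$ is large. For numbers, and for symmetric matrices in the Loewner order, $\lesssim$ means inequality up to a constant, and $\approx$ means $\lesssim$ in both directions. We write $A=(1\pm\epsilon)B$ for $(1-\epsilon)B\preceq A\preceq(1+\epsilon)B$, and $A[u]=u^TAu$. The notation $\tilde O$ hides powers of $\log N$. Real arithmetic, elementary functions, rounding, and random samples have unit cost. "With high probability" means with probability at least $1-N^{-2}$.

## 2. Reduction to a circulant-plus-diagonal matrix.

Let $\mathcal K$ be the $d$-level circulant generated by $h$ on a periodic grid of side $n$. We begin with a discrete estimate of Agmon–Hörmander type [1]. It holds in classes (G) and (S), and for each univariate factor in (P).

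Cover the frequency torus by finitely many cubes, on each of which either $|k|$ or some partial derivative of $\operatorname{Re}k$ or $\operatorname{Im}k$ is bounded away from zero. Consider a cube of the second kind and a grid line in the direction of that derivative. For $1\le\tau\lesssim n$, the sum of $(|k|^2+\tau^{-2})^{-1}$ over the points of the line in the cube is at most a constant times

$$\sum_{j\ge0}\big((j/n)^2+\tau^{-2}\big)^{-1}\lesssim n\tau .$$

Suppose $u$ is supported in a cube $Q$ of side $c$. By Cauchy–Schwarz, its unitary Fourier transform satisfies $|\hat u(\theta)|^2\le(c/n)\sum|\hat u|^2$, where the sum runs over the whole grid line through $\theta$. Cubes of the first kind contribute $O(\|u\|^2)$. Summing over lines and cubes gives

$$\big\|\big((\mathcal K\mathcal K^T+\tau^{-2}I)^{-1}\big)_{QQ}\big\|\lesssim c\tau.\tag{2.1}$$

Hence $(\mathcal K\mathcal K^T+\tau^{-2}I)[u]\gtrsim\|u\|^2/(c\tau)$. Taking $\tau=c_*c$ with a large constant $c_*$, we obtain

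$$\|\mathcal Ku\|=\|\mathcal K^Tu\|\ge\|u\|/(c_*c)\qquad\text{if } c\le n/c_*.\tag{2.2}$$

Now embed the image in a periodic grid whose side is $c_*$ times larger, and let $n$ and $N$ refer to this grid. Then $KK^T=(\mathcal K\mathcal K^T)_{\Omega\Omega}$. Define the circulant

$$C_0=\mathcal K\mathcal K^T+n^{-2}I\ \text{ in (G), (S)},\qquad C_0=\bigotimes_i(\mathcal K_i\mathcal K_i^T+n^{-2}I)\ \text{ in (P)}.$$

By (2.2), applied to each factor in (P), we have $(C_0)_{\Omega\Omega}\approx KK^T$.

Next we remove the large entries of $\mu W$. Define diagonal matrices $S$ and $V$ by

$$S_{pp}=\min\{1,(\mu W_{pp})^{-1/2}\},\qquad V_{pp}=\min\{1,\mu W_{pp}\}\qquad(p\in\Omega),$$

and $S_{pp}=0$, $V_{pp}=1$ elsewhere. Then $\|(I-S)u\|^2\le V[u]$. By the triangle inequality, $SHS+V\approx H+V$ whenever $0\preceq H\lesssim I$. Therefore

$$S\mathcal K\mathcal K^TS+V\approx SC_0S+V\approx C_0+V.\tag{2.3}$$

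The left side equals $S(KK^T+\mu W)S$ on $\Omega$ and the identity elsewhere.

With periodic boundary conditions we do not enlarge the grid, and we assume $\mu W\succeq n^{-2}I$. Then $V\succeq n^{-2}I$, and $0\preceq C_0-\mathcal K\mathcal K^T\lesssim n^{-2}I$, so the two ends of (2.3) are again equivalent. Inverting, we have proved the following in both settings.

**LEMMA 2.1.** *The matrix $(KK^T+\mu W)^{-1}$ is equivalent, in the sense of $\approx$, to $\big(S(C_0+V)^{-1}S\big)_{\Omega\Omega}$, where $0\preceq V\preceq I$.*

We also need an eigenvalue count. Put $\nu=2$ in (G) and $\nu=1$ in (S) and (P). For $\tau\gtrsim1$,

$$\#\{\text{eigenvalues of }C_0\text{ that are at most }\tau^{-2}\}=\tilde O(N/\tau^\nu).\tag{2.4}$$

In (G) and (S), the zero set $\Gamma$ of $k$ is a compact manifold of codimension $\nu$. We may assume it is nonempty, since otherwise $C_0+V\approx I$. Then $|k|\approx\operatorname{dist}(\cdot,\Gamma)$. For $\tau\le n$, the grid cells of the frequencies counted in (2.4) lie within $O(1/\tau)$ of $\Gamma$, which proves (2.4). For $\tau>n$ the count is zero. In (P), simple zeros give $\operatorname{tr}C_0^{-1/2}\lesssim(n\log n)^d$, which implies (2.4).

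## 3. Recursive preconditioning.

Let $C$ be positive definite and $G=C^{-1}$. Let $0\preceq E\preceq t_*^2C$ with $t_*\approx N$, and put

$$F_t=C+t^{-2}E,\qquad t\ge1.$$

Suppose that a product with $G_{XX}$ costs $\tilde O(\mathcal W(X))$ for every pixel set $X$, where $\mathcal W$ is subadditive and $|X|\lesssim\mathcal W(X)=\tilde O(N)$. Fix a budget $\Lambda\ge N$ such that a product with $E$ costs $\tilde O(\Lambda)$.

A *$t$-sparsifier* is a positive semidefinite matrix $E'$, supported on some set $X\times X$, such that

$$\tfrac12F_t\preceq C+E'\preceq2F_t,$$

and such that both $\mathcal W(X)$ and the cost of a product with $E'$ are $\tilde O(\Lambda/t)$.

Let $r=\exp\sqrt{\log N\log\log N}$, and let $J$ be the least integer with $r^J\ge t_*$. Fix $0\le i<J$. Suppose that $r^j$-sparsifiers $E_j$ with supports $X_j$ are known for $i<j\le J$, with $E_J=0$. Set $E_i=r^{-2i}E$, and let $X_i$ be the whole grid. Write

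$$A_j=C+E_j,\qquad P_j=A_j^{-1},\qquad\Delta_j=E_j-E_{j+1}.$$

Then $\frac14A_{j+1}\preceq A_j\preceq4r^2A_{j+1}$, and two uses of the resolvent identity give

$$P_j=G-GE_jG+GE_jP_jE_jG.\tag{3.1}$$

Let $\ell$ be a large constant times $J\log N$. Chebyshev approximation gives a polynomial $\psi$ of degree $m=O(r\ell)$ with $|1-\lambda\psi(\lambda)|\le e^{-\ell}$ on $[\frac18,8r^2]$. Define $\hat P_J=G$ and

$$H_j=\psi(I+\hat P_{j+1}\Delta_j)\hat P_{j+1},\qquad\hat P_j=G-GE_jG+GE_jH_jE_jG.\tag{3.2}$$

These matrices are symmetric.

We first bound the error. Suppose $\hat P_{j+1}=(1\pm\epsilon)P_{j+1}$ with $\epsilon\le1/100$, and put $\hat A=\hat P_{j+1}^{-1}+\Delta_j$. Since $A_{j+1}\preceq4A_j$, we have $\hat A=(1\pm8\epsilon)A_j$. The eigenvalues of $I+\hat P_{j+1}\Delta_j=\hat P_{j+1}\hat A$ thus lie in $[\frac18,8r^2]$. It follows that

$$H_j=(1\pm e^{-\ell})\hat A^{-1}=\big(1\pm O(\epsilon+e^{-\ell})\big)P_j.$$

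Also $A_j\preceq\kappa C$ with $\kappa=2(1+t_*^2)$, so

$$GE_jP_jE_jG=GA_jG-2G+P_j\preceq GA_jG\preceq\kappa^2P_j.$$

Subtracting (3.1) from (3.2) shows that $\hat P_j$ has relative error $O(\kappa^2(\epsilon+e^{-\ell}))$. There are at most $J$ levels and $\kappa=N^{O(1)}$. Our choice of $\ell$ therefore keeps every error below $1/100$.

We now count operations. In (3.2), only the submatrix of $H_j$ on $X_j$ is used. Since $\Delta_j$ is supported on $X_j\cup X_{j+1}$, applying this submatrix takes $m+1$ products with the submatrix of $\hat P_{j+1}$ on $X_j\cup X_{j+1}$. Thus level $j$ is called $(m+1)^{j-i}$ times. Apart from its recursive calls, each call costs $\tilde O(m\Lambda r^{i+1-j})$. The total is

$$\tilde O(\Lambda r^2)\,O(\ell)^{J+1}=\Lambda\exp O\big(\sqrt{\log N\log\log N}\big).$$

We summarize.

**PROPOSITION 3.1.** *Given $r^j$-sparsifiers for $i<j<J$, a symmetric matrix $\hat P_i=(1\pm\frac1{100})F_{r^i}^{-1}$ can be applied in $\Lambda N^{o(1)}$ operations.*

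## 4. Products with the inverse on a set of pixels.

We are free to choose any $C\approx C_0$, and we do so by constructing $G$.

In class (P), take $C=C_0$. Each factor is cyclically banded. Order it by nested dissection and let $L_i$ be its Cholesky factor. Row $p$ of $L_i^{-T}$ is supported on the ancestors of $p$ in the elimination tree, of which there are $O(\log n)$. Hence $G=UU^T$, where $U=\bigotimes L_i^{-T}$ has $O(\log^dn)$ nonzeros per row. We may take $\mathcal W(X)=|X|$.

The rest of this section treats (G) and (S), with $k$ viewed as a map into $\mathbb R^\nu$. Let $\Gamma_n$ be the set of grid frequencies at which $|k|\le c_0/n$. The constant $c_0$ is chosen so that $\Gamma_n$ contains a nearest grid point to every zero. For $w=1,2,4,\dots$, with $w\le\sqrt n$, choose a maximal $1/w$-separated set $\Theta_w\subset\Gamma_n$. A volume comparison gives $|\Theta_w|\lesssim w^{d-\nu}$. For $\alpha\in\Theta_w$ put

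$$\Sigma=\Sigma_{w,\alpha}=w^2I+w^4k'(\alpha)^Tk'(\alpha),\qquad\|x\|_{w,\alpha}^2=x^T\Sigma^{-1}x.$$

This matrix has $\nu$ eigenvalues of order $w^4$, and the others equal $w^2$. Taylor's theorem gives

$$|k(\alpha+\xi)-k'(\alpha)\xi|\lesssim w^{-2}+|\xi|^2\qquad(\xi\in\mathbb R^d).\tag{4.1}$$

Define

$$g(x)=\sum_w\sum_{\alpha\in\Theta_w}\frac{w^4}{\sqrt{\det\Sigma}}\cos(\alpha\cdot x)\,e^{-\|x\|_{w,\alpha}^2/2},\qquad(G_0)_{pq}=\sum_{j\in\mathbb Z^d}g(p-q+nj).$$

By Poisson summation, the eigenvalue of $G_0$ at $\theta$ is a constant times $\hat g(\theta)+\hat g(-\theta)$, where

$$\hat g(\theta)=\sum_{w,\alpha,j}w^4e^{-\xi^T\Sigma\xi/2},\qquad\xi=\theta-\alpha+2\pi j.$$

We claim that $\hat g\approx\delta^{-2}$, where $\delta=|k(\theta)|+1/n$. By (4.1), $w^2|k(\theta)|\lesssim1+\xi^T\Sigma\xi$. Each term is therefore $O(w^4e^{-c_1w^2|k(\theta)|}e^{-w^2|\xi|^2/4})$ for a constant $c_1>0$. By separation, the last factor sums to $O(1)$ over $\alpha$ and $j$. Summing over $w$ gives the upper bound. For the lower bound, choose $w^2\approx1/\delta$. Some term at this level has $|\xi|\lesssim1/w$, and (4.1) then gives $\xi^T\Sigma\xi\lesssim1$. This proves the claim. Since $|k|$ is even, $G_0\approx C_0^{-1}$.

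We now approximate $G_0$ by a matrix that can be applied quickly. As $\|x\|_{w,\alpha}\gtrsim|x|/n$, it suffices to keep the translates with $|j|\lesssim\sqrt{\log N}$. It therefore remains to sum $g$ over a finite set of points in $\mathbb Z^d$.

For each $(w,\alpha)$, tile $\mathbb R^d$ by *planks*, the images under $\Sigma^{1/2}$ of the unit lattice cubes. Let $x_T$ denote the center of plank $T$. Give each $\beta\in\Theta_{2w}$ a parent $\alpha\in\Theta_w$ within distance $1/w$. Each parent has $O(1)$ children.

At level $w=1$, assign each point to the plank containing it. Recursively, for each child $\beta$, assign the points of a $(w,\alpha)$-plank $T$ to the $(2w,\beta)$-plank containing $x_T$. If $(w',\alpha')$ is an ancestor of $(w,\alpha)$, then $\|k'(\alpha)-k'(\alpha')\|\lesssim1/w'$. This gives $\Sigma_{w',\alpha'}\lesssim(w'/w)^2\Sigma_{w,\alpha}$, that is,

$$\|x\|_{w,\alpha}\lesssim(w'/w)\|x\|_{w',\alpha'}.$$

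Summing a geometric series, we find that every point $q$ assigned to $T$ satisfies $\|q-x_T\|_{w,\alpha}\lesssim1$.

For a child $\beta$, let $\zeta=\beta-\alpha$ be the shortest representative of the difference. By (4.1), $\zeta^T\Sigma_{w,\alpha}\zeta\lesssim1$, and hence $|\zeta\cdot(q-x_T)|\lesssim1$. Put $\varphi_{1,\alpha}(q)=e^{-i\alpha\cdot q}$ and

$$\varphi_{2w,\beta}(q)=\varphi_{w,\alpha}(q)\,e^{-i\zeta\cdot x_T}\sum_{l\le L}\frac{(-i\zeta\cdot(q-x_T))^l}{l!}.$$

With $L=O(\log N)$, these functions approximate the corresponding exponentials to any prescribed inverse power of $N$.

Given an input vector $u$, form the moments $\sum_qu_q\varphi_{w,\alpha}(q)q^\sigma$ over the points assigned to each plank, where $\sigma$ is a multi-index. A moment of degree $l$ at level $2w$ is an exact linear combination of moments of degree at most $l+L$ at level $w$. Thus all moments of degree $O(\log N)$ can be computed by starting with degree $O(\log^2N)$. The work is $\tilde O(1)$ per occupied plank.

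Finally, consider points $p,q$ assigned to two planks of the same family $(w,\alpha)$. If the centers are farther apart than a large multiple of $\sqrt{\log N}$ in $\|\cdot\|_{w,\alpha}$, replace $e^{-\|p-q\|_{w,\alpha}^2/2}$ by zero. Otherwise replace it by a Taylor polynomial of degree $O(\log N)$. Replace $e^{i\alpha\cdot(p-q)}$ by $\overline{\varphi_{w,\alpha}(p)}\varphi_{w,\alpha}(q)$.

A product now consists of computing the moments, combining those of $\tilde O(1)$ neighbors of each plank, and running the adjoint of the moment computation. The assignments depend only on the individual points. So this procedure applies, exactly, a submatrix of one fixed matrix. Let $G$ be the symmetric part of its real part. With entrywise accuracy $N^{-3}$ we have $G\approx G_0$.

Let $\mathcal W(X)$ count the planks that meet $X$ or its retained translates. Every occupied plank is within distance $O(1)$, in its own norm, of such a plank. Planks have volume of order $w^{d+\nu}$, so level $w$ has $\tilde O(N/w^{2\nu})$ relevant planks in all. Moreover, a cube of side $c$ with $w\lesssim c\lesssim w^2$ meets $O((c/w)^{d-\nu})$ planks of each family. We have proved the following.

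**LEMMA 4.1.** *In classes* (G) *and* (S) *there is $C\approx C_0$ that satisfies the assumptions on $G$ and $\mathcal W$ in section 3. If $X$ is covered by $m_c$ cubes of side $c$, where $w\lesssim c\lesssim w^2$, then level $w$ contributes*

$$\tilde O\big(\min\{N/w^{2\nu},\ c^{d-\nu}m_c\}\big)\tag{4.2}$$

*to $\mathcal W(X)$.*

## 5. Local elimination.

In classes (G) and (P) we simply take $E=V$, $Z=V^{1/2}$, and $a=1$. In class (S) we first eliminate the features of $V$ below a scale $a$, where $1\ll a\ll n$. The construction follows the pattern of partition-of-unity coarse spaces [4].

Partition the grid into boxes with sides between $a$ and $2a$, and enlarge each by $a$ in every direction. For an enlarged box $B$, let $\partial B$ consist of its points within maximum-norm distance $2b$ of its complement. Choose a nonnegative partition of unity $\phi_B$, supported in $B\setminus\partial B$, with Lipschitz constants $O(1/a)$.

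Let $\|u\|_B$ be the Euclidean norm on $B$, and let $V_B$ be the restriction of $V$ to $B$. Let $|u|_B^2$ be the sum of $|(\mathcal Ku)_p|^2$ over the stencils contained in $B$. The discrete product rule gives

$$\|\mathcal K(\phi_Bv)\|^2\lesssim|v|_B^2+a^{-2}\|v\|_B^2.\tag{5.1}$$

Define a positive definite form in the values of $u$ on $\partial B$ by

$$E_B[u]=n^{-2}\|u\|_{\partial B}^2+\min_{u',v}\big\{|u'|_B^2+|v|_B^2+a^{-2}\|v-u'\|_B^2+V_B[v]\big\}.$$

Here $u'$ and $v$ are vectors on $B$, and $u'=u$ on $\partial B$. By (2.2) the minimizer is unique. Denote its second component by $v_B$, and put

$$E=\sum_BE_B,\qquad Ru=\sum_B\phi_Bv_B,\qquad A=C_0+V.$$

Testing with $u'=v=u$ gives $E\lesssim A$. Testing with $u'=u$ and $v=0$ gives

$$E_B[u]\lesssim|u|_B^2+a^{-2}\|u\|_B^2.\tag{5.2}$$

At the minimizer, $u'-u$ vanishes on $\partial B$. So (2.2) gives $a^{-2}\|u'-u\|_B^2\lesssim|u'-u|_B^2$, and consequently

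$$|u-v_B|_B^2+a^{-2}\|u-v_B\|_B^2\lesssim E_B[u]+|u|_B^2.\tag{5.3}$$

Set $u_B=\phi_B(u-v_B)$, so that $u=Ru+\sum u_B$. From (5.1), (5.3), and bounded overlap,

$$\sum_B(C_0+a^{-2}I)[u_B]\lesssim(C_0+E)[u].$$

Also $\sum_BV[u_B]\lesssim(V+E)[u]$, and $V[Ru]\le E[u]$ by convexity. Together with $E\lesssim A$, these give

$$A[Ru]\lesssim(C_0+E)[u],\qquad(C_0+E)[u]+\sum_B(A+a^{-2}I)[u_B]\lesssim A[u].\tag{5.4}$$

Consider the additive operator

$$\mathcal A=R(C_0+E)^{-1}R^T+\sum_B\big((A+a^{-2}I)_{BB}\big)^{-1},\tag{5.5}$$

where each local inverse is extended by zero. By the standard additive Schwarz identity [19], $\mathcal A^{-1}[u]$ is the minimum of $(C_0+E)[u_0]+\sum(A+a^{-2}I)[u_B]$ over all decompositions $u=Ru_0+\sum u_B$ with $u_B$ supported in $B$. The second inequality of (5.4) bounds this minimum above by $O(A[u])$. The first inequality and bounded overlap bound it below by a constant times $A[u]$.

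Apart from its diagonal term, $E_B$ is a Schur complement of a fixed-stencil matrix on $B$, and the eliminated block is positive definite. Nested dissection [9, 13] computes it, together with a Cholesky factor, in $a^{(d-1)\omega+o(1)}$ operations. The same bound covers the factorization of the local matrices in (5.5). Each subsequent local solve costs $\tilde O(a^{2d-2})$. Collect the Cholesky factors of the $E_B$ in a matrix $Z$, so that $E=ZZ^T$.

**LEMMA 5.1.** *In class* (S), *$\mathcal A\approx(C_0+V)^{-1}$. The matrix $Z$ has $O(N/a)$ columns, each supported on one set $\partial B$. The setup costs $N^{1+o(1)}a^{(d-1)\omega-d}$. Products with $Z$, $R$, their transposes, and the sum in* (5.5) *cost $\tilde O(Na^{d-2})$.*

## 6. Sampling the weights.

In all three classes we now have $E=ZZ^T\lesssim C+a^{-2}I$ and $C\gtrsim N^{-2}I$, so section 3 applies with $t_*\approx N$. Fix $t\ge1$ and consider

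$$M=t^{-2}Z^TF_t^{-1}Z,\qquad0\preceq M\preceq I.$$

Its diagonal entries are the leverage scores of the columns of $Z$. We first bound its trace and its diagonal blocks.

Split $F_t^{-1}=\sum_\tau P_\tau$ spectrally, for $\tau=a,2a,4a,\dots$. The term $P_a$ corresponds to the eigenvalues of $F_t$ above $a^{-2}/4$. For $\tau>a$, the term $P_\tau$ corresponds to those in $(\tau^{-2}/4,\tau^{-2}]$. There are $O(\log N)$ nonzero terms. Put $M_\tau=t^{-2}Z^TP_\tau Z$. Then $0\preceq M_\tau\preceq I$, and

$$\operatorname{rank}M_\tau=\tilde O(N/\tau^\nu).\tag{6.1}$$

For $\tau>a$ this follows from (2.4) and $F_t\gtrsim C_0$. For $\tau=a$ it follows from the number of columns of $Z$.

If $u=P_\tau^{1/2}v$ and $\|v\|\le1$, then $C[u]\le1$ and $\|u\|\le2\tau$. Hence $\|M_\tau\|\lesssim\min\{1,\tau^2/(at)^2\}$. Multiplying by (6.1) and summing over $\tau$, we obtain

$$\operatorname{tr}M=\tilde O\big(N/(at)^\nu\big).\tag{6.2}$$

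In class (S), group neighboring boxes into $O(N/c^d)$ groups $Q$, where $a\le c\le\sqrt n$. Each group lies in a cube $Q^*$ of side $O(c)$. We also write $Q$ for the corresponding set of columns of $Z$. Here only $\tau\lesssim n$ occurs, and

$$P_\tau\preceq5(F_t+\tau^{-2}I)^{-1}\lesssim(\mathcal K\mathcal K^T+\tau^{-2}I)^{-1}.$$

By (2.1), the vector $u$ above satisfies $\|u\|_{Q^*}^2\lesssim c\tau$. Now (5.2) gives

$$\|(M_\tau)_{QQ}\|\lesssim t^{-2}(1+c\tau/a^2)\lesssim c\tau/(at)^2.$$

This bound grows with $\tau$ at exactly the rate at which (6.1) decreases. Therefore

$$\sum_Q\|(M_\tau)_{QQ}\|_F^2\le\max_Q\|(M_\tau)_{QQ}\|\cdot\operatorname{tr}M_\tau=\tilde O\big(Nc/(at)^2\big).$$

Apply Cauchy–Schwarz over $Q$ and the triangle inequality over $\tau$. This gives the first of the following bounds, and summing the norm bounds over $\tau$ gives the second.

**LEMMA 6.1.** *In class* (S), *for every $V$ with $0\preceq V\preceq I$,*

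$$\sum_Q\|M_{QQ}\|_F=\tilde O\Big(\frac{N}{at\,c^{(d-1)/2}}\Big),\qquad\max_Q\|M_{QQ}\|\lesssim\frac{cn}{(at)^2}.\tag{6.3}$$

The Frobenius norms can all be estimated at once. Suppose that we can apply $\hat P=(1\pm\frac1{100})F_t^{-1}$. For independent standard Gaussian vectors $g_1,g_2$, the vector

$$\xi=t^{-1}Z^T\hat P\,(C_0^{1/2}g_1+t^{-1}Zg_2)$$

has covariance $\hat M\approx M$. The circulant $C_0^{1/2}$ is applied by FFTs. The Frobenius norm is monotone on positive semidefinite matrices, so $\|\hat M_{QQ}\|_F\approx\|M_{QQ}\|_F$.

If $\eta$ is an independent copy of $\xi$, then $\xi_Q^T\eta_Q$ has second moment $\|\hat M_{QQ}\|_F^2$ and fourth moment at most $9\|\hat M_{QQ}\|_F^4$. A median of means of $O(\log N)$ squared samples therefore estimates all these norms within a constant factor, with high probability. This includes the diagonal entries of $M$, which are blocks of order one.

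We now sample. Take at most three successively finer partitions of the columns of $Z$, the last into singletons. Suppose that we know a number $q_Q\ge\|M_{QQ}\|$ for each block. Let $\beta$ be a large constant times $\log N$, and put

$$\pi_Q=\min\{\pi_{\mathrm{parent}(Q)},\ \beta q_Q\},$$

where the parent probability is $1$ for the coarsest partition. Proceed from coarse to fine. If the parent of $Q$ has survived, keep $Q$ independently with probability $\pi_Q/\pi_{\mathrm{parent}(Q)}$, and give it weight $1/\pi_Q$.

The matrices $t^{-2}F_t^{-1/2}Z_QZ_Q^TF_t^{-1/2}$ have norms $\|M_{QQ}\|$, and over each partition they sum to at most $I$. At each stage, the conditional mean of their weighted sum is the sum from the previous stage. Every term is either deterministic or has norm at most $1/\beta$.

We use the following case of the matrix Bernstein inequality [20]. A sum of independent positive semidefinite matrices of order $N$, each of norm at most $1/\beta$, whose mean has norm at most $2$, deviates from its mean by more than $1/6$ in norm with probability at most $2Ne^{-c_2\beta}$. Here $c_2>0$ is absolute. Hence the total deviation over three stages is at most $1/2$, with high probability.

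The expected number of surviving blocks of a partition is at most $\beta\sum q_Q$. By Markov's inequality, all counts are at most six times their expectations with probability at least $1/2$. We repeat the sampling up to $O(\log N)$ times until this happens. We have thus established the following.

**LEMMA 6.2.** *With high probability, the procedure gives a nonnegative combination $E'$ of outer products of columns of $Z$ such that $C+E'=(1\pm\frac12)F_t$. The columns used belong to $O(\log N)\sum_Qq_Q$ blocks of each partition.*

## 7. Spectral bounds and cost of the preconditioner.

It remains to choose the partitions so that $E'$ is a $t$-sparsifier. Let $X$ be its support.

*Classes* (P) *and* (G). Take $\Lambda=N$, use singletons only, and choose $q_Q\approx M_{QQ}$. By (6.2), $|X|=\tilde O(N/t^\nu)$. In (P) this is the required bound. In (G), use (4.2) with $c=w$ and bound the minimum by the geometric mean:

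$$\min\{N/w^4,\ w^{d-2}|X|\}\le w^{(d-6)/2}\sqrt{N|X|}=\tilde O(N/t).$$

*Class* (S). Choose

$$a\approx N^{1/(12(d-1)(\omega-1))},\qquad\Lambda=N^{13/12}/a,\qquad c\approx n^{1/(d+1)}.$$

For $d=2$ and $d=3$ we have

$$a\lesssim\sqrt c,\qquad c^2\gtrsim\sqrt n,\qquad c^{(d-1)/2}\approx\sqrt n/c\approx N^{1/12}.$$

All costs in Lemma 5.1 are then at most $\Lambda N^{o(1)}$, and a product with $E$ costs $\tilde O(\Lambda)$.

Use nested groups at scales of order $\sqrt n$ and $c$, followed by singletons. At the coarsest scale, take $q_Q$ from the second bound in (6.3). At the other two scales, take $q_Q\approx\|M_{QQ}\|_F$. By (6.2), (6.3), and Lemma 6.2, the numbers of surviving columns, middle groups, and coarse groups are, respectively,

$$\rho=\tilde O\Big(\frac N{at}\Big),\qquad\rho_1=\tilde O\Big(\frac{N}{at\,c^{(d-1)/2}}\Big),\qquad\rho_2=\tilde O\Big(\frac{Nn}{(at)^2\,n^{(d-1)/2}}\Big).$$

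A product with $E'$ costs $O(\rho a^{d-1})=\tilde O(\Lambda/t)$. We apply (4.2) in four ranges of $w$, omitting logarithmic factors.

1. Let $w\le a$. Each $\partial B$ is covered by $O((a/w)^{d-1})$ cubes of side $w$. The contribution is $\rho a^{d-1}\lesssim\rho N^{1/12}$.
2. Let $a\le w\le\sqrt c$. Then $X$ is covered by $O(\rho)$ cubes of side $w$. The contribution is $\rho w^{d-1}\lesssim\rho N^{1/12}$.
3. Let $\sqrt c\le w\le c$. Cubes of side $c$ give the contribution $c^{d-1}\rho_1$, which is at most $N^{13/12}/(at)$.
4. Let $c\le w\le\sqrt n$. Cubes of side $\sqrt n$ give the contribution
$$\min\Big\{\frac N{c^2},\ \frac{Nn}{(at)^2}\Big\}\le\frac{N\sqrt n}{c\,at}\approx\frac{N^{13/12}}{at}.$$

Hence $\mathcal W(X)=\tilde O(\Lambda/t)$, as required.

We can now build the chain in the order $i=J-1,\dots,1$. At step $i$, Proposition 3.1 uses the sparsifiers already found to approximate $F_{r^i}^{-1}$. Section 6 then produces an $r^i$-sparsifier from $O(\log N)$ products with this approximation. The total cost is $\Lambda N^{o(1)}$.

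At the end we can apply $\hat P_0\approx(C_0+E)^{-1}$. In (G) and (P) this approximates $(C_0+V)^{-1}$. In (S) we substitute it into (5.5). Lemma 2.1 then gives a preconditioner $\mathcal P\approx(KK^T+\mu W)^{-1}$.

Reflective boundary conditions reduce to periodic ones when $h$ is even in each coordinate. Reflect $\Omega$ and $W$ to the periodic grid of side $2n$. The even vectors form an invariant subspace of the periodic matrix, and its restriction to them is $KK^T+\mu W$. Compressing the periodic preconditioner to this subspace preserves the bounds.

Finally, let $(y_*,x_*)$ solve (1.2), and let $z_*=y_*/\mu$. For $x=K^Tz$ and $y=\mu z$,

$$\mu\|x-x_*\|^2+W[y-y_*]=\mu\,(KK^T+\mu W)[z-z_*].$$

So the usual error bound for preconditioned conjugate gradients on (1.3) transfers to (1.2). This completes the proof of our main result.

**THEOREM 7.1.** *Fix a finitely supported $h$ in class* (G), (P), *or* (S). *Let $2<\omega\le3$ be such that matrices of order $m$ can be multiplied in $m^{\omega+o(1)}$ operations. Put $\gamma=1$ in classes* (G) *and* (P), *and*

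$$\gamma=1+\frac1{12}\Big(1-\frac1{(d-1)(\omega-1)}\Big)$$

*in class* (S). *Consider* (1.1) *without artificial boundary conditions, for any subset of a cube of $N=n^d$ pixels, any positive diagonal $W$, and any $\mu>0$.*

*A randomized algorithm constructs, in $N^{\gamma+o(1)}$ operations, a symmetric matrix $\mathcal P$ that can be applied in $N^{\gamma+o(1)}$ operations. With probability at least $1-1/N$, all eigenvalues of $\mathcal P(KK^T+\mu W)$ lie in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ depending only on $h$, $d$, and $\omega$. In that event, for every $f$ and $0<\epsilon<1/2$, preconditioned conjugate gradients find $(y,x)$ with*

$$\mu\|x-x_*\|^2+W[y-y_*]\le\epsilon^2\big(\mu\|x_*\|^2+W[y_*]\big)$$

*in $O(\log(1/\epsilon))$ iterations, and hence in $N^{\gamma+o(1)}\log(1/\epsilon)$ operations.*

*If $\mu W\succeq n^{-2}I$, the same conclusions hold for periodic boundary conditions, and for reflective boundary conditions when $h$ is even in each coordinate.*

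The error is measured in the norm of the matrix $\operatorname{diag}(W,\mu I)$, the Hermitian part in the splitting of [5]. The quantity in parentheses on the right is the minimum value of (1.1).

Under the stated hypotheses, the theorem applies to every Gauss–Newton step of nonlinear image restoration, whatever positive weights the current iterate produces. It does not bound the number of those steps. It also applies to the systems $K^TK+\beta D$ mentioned at the end of [5] when $K$ is a full convolution matrix, since these have the form (1.3).

## 8. Conclusions and future work.

For a fixed finite blur with nondegenerate zeros and no artificial boundary conditions, arbitrary weights can be preconditioned uniformly. The cost is optimal up to a factor $N^{o(1)}$ in classes (G) and (P). In class (S) it is below that of nested dissection for every $\omega>2$, but it is not almost linear. We do not know whether the exponent $1$ can be attained there.

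Our analysis does not cover multiple zeros, point spread functions whose support grows with $N$, or zero boundary conditions on $x$. The bounds are asymptotic and assume exact arithmetic. The factors hidden in $N^{o(1)}$ are large, and we have not carried out numerical experiments. Whether a version with only a few levels is competitive at practical image sizes remains to be tested.

## References

[1] S. Agmon and L. Hörmander, *Asymptotic properties of solutions of differential equations with simple characteristics*, J. Analyse Math., 30 (1976), pp. 1–38.

[2] M. S. C. Almeida and M. A. T. Figueiredo, *Deconvolving images with unknown boundaries using the alternating direction method of multipliers*, IEEE Trans. Image Process., 22 (2013), pp. 3074–3086.

[3] A. Aricò, M. Donatelli, and S. Serra-Capizzano, *V-cycle optimal convergence for certain (multilevel) structured linear systems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 186–214.

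[4] I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul., 9 (2011), pp. 373–406.

[5] M. Benzi and M. K. Ng, *Preconditioned iterative methods for weighted Toeplitz least squares problems*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1106–1124.

[6] R. H. Chan and K.-P. Ng, *Fast iterative solvers for Toeplitz-plus-band systems*, SIAM J. Sci. Comput., 14 (1993), pp. 1013–1019.

[7] M. Dereziński and A. Sidford, *Approaching optimality for solving dense linear systems with low-rank structure*, arXiv:2507.11724, 2025.

[8] B. Engquist and L. Ying, *Fast directional multilevel algorithms for oscillatory kernels*, SIAM J. Sci. Comput., 29 (2007), pp. 1710–1737.

[9] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[10] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, *Single pass spectral sparsification in dynamic streams*, SIAM J. Comput., 46 (2017), pp. 456–477.

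[11] I. Koutis, G. L. Miller, and R. Peng, *Approaching optimality for solving SDD linear systems*, SIAM J. Comput., 43 (2014), pp. 337–354.

[12] F.-R. Lin, M. K. Ng, and W.-K. Ching, *Factorized banded inverse preconditioners for matrices with Toeplitz structure*, SIAM J. Sci. Comput., 26 (2005), pp. 1852–1870.

[13] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

[14] M. K. Ng and J. Pan, *Approximate inverse circulant-plus-diagonal preconditioners for Toeplitz-plus-diagonal matrices*, SIAM J. Sci. Comput., 32 (2010), pp. 1442–1464.

[15] M. K. Ng and J. Pan, *Weighted Toeplitz regularized least squares computation for image restoration*, SIAM J. Sci. Comput., 36 (2014), pp. B94–B121.

[16] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, 2026; see also R. Pass, arXiv:2610.28627.

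[17] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput., 40 (2011), pp. 1913–1926.

[18] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 835–885.

[19] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin, 2005.

[20] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[21] L. Ying, *Sparse Fourier transform via butterfly algorithm*, SIAM J. Sci. Comput., 31 (2009), pp. 1678–1694.
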